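\documentclass[pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hB}{\hat{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eW}{e_{\operatorname{1WL}}}
\newcommand{\pr}[1]{|#1\rangle\!\langle #1|}
\allowdisplaybreaks

\begin{document}

\title{Exact semi-definite programs for approximate teleportation:\\ a formula for qubit receivers and an obstruction for two qutrits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error of approximate teleportation with one-way classical communication can be bounded from below by semi-definite programs (SDPs) based on PPT-extendibility. We determine, for all but two pairs of local dimensions, whether such a bound can be improved to an exact SDP. If the receiver's share of the resource state is a qubit, then the error equals an SDP with a single matrix variable, whatever the dimensions of the sender's share and of the teleported system. PPT-extendibility never reaches this formula: there is one state with a qubit receiver, and a finite but unspecified sender dimension, on which the $k$-PPT-extendible bound falls short by at least a constant times $1/k$ for every $k$. If both shares have dimension at least three, or if the sender holds a qubit and the receiver has dimension at least five, then no SDP of finite size computes the error. The remaining cases are $2\times3$ and $2\times4$. The same classification holds for approximate quantum error correction assisted by one-way classical communication.
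\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Teleportation transfers a quantum state by means of shared entanglement and a classical message \cite{BBC93}. When the shared state is noisy, the transfer is only approximate, and its best accuracy is an optimization over local operations and one-way classical communication (one-way LOCC) \cite{HHH99}. This optimization is bilinear in the sender's measurement and the receiver's decoders, and it has been solved in few cases.

Holdsworth, Singh, and Wilde \cite{HSW} relaxed it to a semi-definite program (SDP) over two-PPT-extendible channels, building on \cite{KDWW19,BBFS21}. In their numerical examples this relaxation improves on the PPT bound for some qutrit resources and agrees with it for qubit resources. They asked what is gained from higher levels of extendibility, whether one-way LOCC obeys other semi-definite constraints, and which resource states attain their bound.

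In this paper we ask whether these improvements can ever produce the exact error. The answer depends mainly on the receiver. Let $n\geq2$ and $m\geq2$ be the dimensions of the sender's and receiver's shares of the resource state $\rho_{\hA\hB}$, and let $d\geq 2$ be the dimension of the teleported system.

Our first contribution is that, for $m=2$ and all $n$ and $d$, the error equals
\begin{equation}
1-\frac1d\min\left\{\Tr[Y_{\hA}]:\ Y_{\hA}\geq\rho_{\hA},\ \ Y_{\hA}\otimes I_{\hB}\geq\rho_{\hA\hB}\right\}.
\label{eq:intro}
\end{equation}
The closest earlier result is due to Verstraete and Verschelde \cite{VV03}, who solved the case $n=m=d=2$ by showing that the PPT bound is attained.

Our second contribution is that their route to a formula is closed for large $n$, even with extendibility added. We prove that there is a single state with $m=2$ on which the $k$-PPT-extendible bound is smaller than \eqref{eq:intro} by $\Omega(1/k)$. For the separability problem, worst-case lower bounds of this order were obtained by Zeiss and Berta \cite{ZB26}, who adapted a flag construction of Strelchuk and Oppenheim \cite{SO12}. We use the same idea of placing a PPT operator in one of $k$ slots. In our setting each slot must carry a trace-preserving decoder, and the gain must appear in the teleportation fidelity.

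Our third contribution is that no SDP of any finite size computes the error if $n,m\geq3$, or if $n=2$ and $m\geq5$. This includes two qutrits, the dimensions of the first example of \cite{HSW}. The method is that of Scheiderer \cite{Sch18}, which Fawzi \cite{Faw21} used to show that the separable states have no semi-definite representation when $n+m>5$. Fawzi's classification does not carry over to teleportation. For example, it gives a negative answer in dimensions $4\times2$, where \eqref{eq:intro} applies.

\subsection{Organization of the paper}

Section~\ref{sec:back} recalls the simulation errors and their relaxations. Sections~\ref{sec:qubit}, \ref{sec:gap}, and \ref{sec:no} state the three results in the order above. Section~\ref{sec:ex} applies them to examples, and Section~\ref{sec:conc} lists open questions. The proofs are in the appendices.

\section{Background on simulation errors and semi-definite representations}
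\label{sec:back}

\subsection{Simulation errors}

We follow the notation of \cite{HSW}. Alice holds $\hA$ and Bob holds $\hB$. Alice's input $A$ and Bob's output $B$ have dimension $d$. Let $|\Gamma\rangle\coloneqq\sum_i|ii\rangle$ and $|K\rangle\coloneqq(I\otimes K)|\Gamma\rangle$, and let $\Gamma^{\cN}$ be the Choi operator of a channel $\cN$. Identity factors are often omitted, and $\|\cdot\|$ denotes the operator norm or the Euclidean norm.

The error $\eW(\rho)$ is the least normalized diamond distance from the $d$-dimensional identity channel that can be reached with $\rho_{\hA\hB}$ and one-way LOCC from Alice to Bob. For a channel $\cN_{\hA\to\hB}$, the error $\eW(\cN)$ is defined in the same way with one use of $\cN$ in place of $\rho$. It is the error of approximate quantum error correction assisted by one-way LOCC.

For a vector $\Psi$ on $\hA B$ and a channel $\cD_{\hB\to B}$, set
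\begin{equation}
P(\Psi)\coloneqq\Tr_B\pr{\Psi},\qquad X(\Psi,\cD)\coloneqq\cD^{\dag}(\pr{\Psi}).
\end{equation}
Then $\Tr[\rho X(\Psi,\cD)]=\langle\Psi|\cD(\rho)|\Psi\rangle$. For $\rho\geq0$, define
\begin{align}
G(\rho)&\coloneqq\max\Big\{\sum_x\Tr[\rho X(\Psi_x,\cD_x)]:\ \sum_xP(\Psi_x)=I_{\hA}\Big\},\label{eq:G}\\
g(\rho)&\coloneqq\max_{\|\Psi\|=1,\ \cD}\Tr[\rho X(\Psi,\cD)]=\max_{\cD}\|\cD(\rho)\|.\label{eq:g}
\end{align}
The maxima exist because the pairs $(P,X)$ with $\|\Psi\|=1$ form a compact set. The following reformulation rests on a fidelity formula of Chitambar and Leditzky \cite{CL23}.

\begin{proposition}
\label{prop:form}
For every state $\rho_{\hA\hB}$ and every channel $\cN_{\hA\to\hB}$,
\begin{equation}
\eW(\rho)=1-\frac{G(\rho)}{d},\qquad \eW(\cN)=1-\frac{g(\Gamma^{\cN})}{d}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:form}.
\end{proof}

\subsection{$k$-PPT-extendible channels}

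A channel from $A\hA\hB$ to $B$ is $k$-PPT-extendible if it is the marginal of a channel from $A\hA\hB_1\cdots\hB_k$ to $B_1\cdots B_k$ with three properties:
\begin{enumerate}
\item It is covariant under permutations of the $k$ Bobs.
\item After any $B_j$ is discarded, the remaining outputs do not depend on $\hB_j$.
\item Its Choi operator stays positive semi-definite when the systems of any set of Bobs are transposed.
\end{enumerate}
Minimizing the error over these channels gives an SDP value $e_{k\operatorname{PE}}(\rho)\leq\eW(\rho)$. The case $k=1$ is the PPT bound, and $k=2$ is the bound of \cite{HSW}.

\subsection{Semi-definite representations}

A spectrahedral shadow, or simply a shadow, is an affine image of the solution set of a linear matrix inequality of finite size. Affine images, affine preimages, affine sections, and dual cones of shadows are shadows \cite{NP23}.

We say that the teleportation error \emph{has a semi-definite representation} for given $(n,m,d)$ if
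\begin{equation}
\{(\rho,t):\ \rho\text{ is a state on }\mathbb{C}^n\otimes\mathbb{C}^m,\ t\leq\eW(\rho)\}
\end{equation}
is a shadow. For channels we use Choi operators in place of states. The definition covers every maximization SDP with a fixed objective in which $\rho$ enters the constraints affinely. By passing to dual cones, it also covers every minimization SDP with a fixed feasible set in which $\rho$ enters the objective affinely. The teleportation programs of \cite{HSW} are of the second kind, and they remain so when any finite list of semi-definite constraints and auxiliary variables is added.

\section{Exact simulation error when the receiver holds a qubit}
\label{sec:qubit}

\begin{proposition}
\label{prop:qubit}
Let $m=2$, and let $n$ and $d\geq2$ be arbitrary. For every state $\rho_{\hA\hB}$,
\begin{align}
\eW(\rho)&=1-\frac1d\min\left\{\Tr[Y]:\ Y\geq\rho_{\hA},\ \ Y\otimes I_{\hB}\geq\rho\right\}\label{eq:dual}\\
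&=1-\frac1d\max\left\{\Tr[\rho X]+\Tr[\rho_{\hA}Q]:\ X_{\hA\hB},Q_{\hA}\geq0,\ \ \Tr_{\hB}[X]+Q=I_{\hA}\right\}.\label{eq:primal}
\end{align}
For every channel $\cN$ with a qubit output,
\begin{equation}
\eW(\cN)=1-\frac1d\max\{1,\|\Gamma^{\cN}\|\}.\label{eq:chan}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:qubit}.
\end{proof}

\begin{remark}
The program \eqref{eq:primal} describes an optimal protocol. Depending on Alice's message, Bob either applies an isometry to his qubit (the variable $X$) or discards it and prepares a pure state (the variable $Q$). No other decoder is needed. For qubit-to-qubit channels and $d=2$, formula \eqref{eq:chan} is the result of Pal, Bandyopadhyay, and Ghosh \cite{PBG14}.
\end{remark}

The same argument identifies two classes of resources that attain the known bounds.

\begin{proposition}
\label{prop:tight}
For every $d\geq2$, the PPT and two-PPT-extendible bounds of \cite{HSW} on $\eW$ are exact for all two-qubit states and for all channels with a qubit output.
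\end{proposition}

\begin{proof}
See Appendix~\ref{app:qubit}.
\end{proof}

\section{A gap at every level of PPT-extendibility}
\label{sec:gap}

Proposition~\ref{prop:tight} does not extend to all states with a qubit receiver, even if the level is allowed to depend on the state.

\begin{proposition}
\label{prop:gap}
There exist an integer $n$, a state $\rho$ on $\mathbb{C}^n\otimes\mathbb{C}^2$, and a constant $c>0$ such that
\begin{equation}
\eW(\rho)-e_{k\operatorname{PE}}(\rho)\geq\frac{c}{dk}
\end{equation}
for all $k\geq1$ and $d\geq2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\begin{remark}
Thus \eqref{eq:dual} expresses a semi-definite constraint on one-way LOCC that follows from no finite level of extendibility combined with the PPT conditions. The proof uses compactness and gives no numerical value for $n$ or $c$.
\end{remark}

\section{Dimensions in which no SDP is exact}
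\label{sec:no}

\begin{proposition}
\label{prop:no}
Let $d\geq2$. Suppose that $n,m\geq3$, or that $n=2$ and $m\geq5$. Then neither the teleportation error $\eW(\rho)$ nor the error-correction error $\eW(\cN)$ has a semi-definite representation.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:no}.
\end{proof}

\begin{remark}
In these dimensions, every semi-definite relaxation of one-way LOCC underestimates the error of some resource, and every semi-definite tightening overestimates the error of some resource. The two parties play different roles: an exact SDP exists in dimensions $5\times2$, and none exists in dimensions $2\times5$.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{Qubit resources}

For the two-qubit states $p\,\Phi+(1-p)\,\pi\otimes\sigma$ and $d=3$, the PPT and two-PPT-extendible bounds were found to coincide numerically in \cite{HSW}. Here $\Phi$ is maximally entangled and $\pi$ is maximally mixed. By Proposition~\ref{prop:tight}, both bounds equal the true error. The same holds for the qubit depolarizing channel with Choi state $p\,\Phi+(1-p)\,\pi\otimes\pi$, for which \eqref{eq:chan} gives
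\begin{equation}
\eW(\cN)=1-\frac1d\max\Big\{1,\frac{1+3p}{2}\Big\}.
\end{equation}

\subsection{Two-qutrit Werner states}

Let $V$ be the swap operator on two qutrits, and consider the states proportional to $I-\beta V$ with $0\leq\beta\leq1$. Chitambar and Leditzky \cite{CL23} found a decoder that beats the classical error $1-1/d$ when $\beta>2/3$. Lemma~\ref{lem:werner} below and the convexity of $G$ show that their threshold is exact: the error is $1-1/d$ for all $\beta\leq2/3$ and all $d\geq2$. The optimal protocols at $\beta=2/3$ supply the two-qutrit obstruction in Proposition~\ref{prop:no}.

\section{Conclusion}
\label{sec:conc}

The semi-definite bounds of \cite{HSW} can be replaced by an exact SDP when the receiver holds a qubit, although higher levels of PPT-extendibility do not achieve this. With two possible exceptions, no exact SDP exists in any other dimensions $n,m\geq2$. We leave the following questions open:
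\begin{enumerate}
\item Does the error have a semi-definite representation in dimensions $2\times3$ and $2\times4$?
\item What is the least $n$ for which $e_{2\operatorname{PE}}$ differs from \eqref{eq:dual}? It is finite and at least three.
\item For qubit receivers, is the worst-case gap at level $k$ also bounded from above by a constant times $1/k$?
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:form}}
\label{app:form}

Twirling does not increase the simulation error, and a twirled channel with entanglement fidelity $F$ has error $1-F$ \cite{HSW}. Twirling uses only local unitaries and common randomness, so it preserves every class of protocols considered here. It therefore suffices to maximize $F$.

Identify $A$ with $B$. A protocol with measurement $\{\Lambda^x\}$ on $\hA A$ and decoders $\cD_x$ has fidelity \cite[Lemma~1]{CL23}
\begin{equation}
F=\frac1{d^2}\sum_x\Tr[\Lambda^x\cD_x(\rho)].\label{eq:CL}
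\end{equation}
Splitting each $\Lambda^x/d$ into rank-one operators gives $F\leq G(\rho)/d$. Conversely, let $(\Psi_x,\cD_x)$ be feasible in \eqref{eq:G}, and let $W$ run over the $d^2$ Heisenberg--Weyl operators. The effects and decoders
\begin{equation}
\Lambda^{x,W}=\frac1dW\pr{\Psi_x}W^\dag,\qquad \cD_{x,W}=W\cD_x(\cdot)W^\dag\label{eq:weyl}
\end{equation}
form a protocol with $F=\frac1d\sum_x\Tr[\rho X(\Psi_x,\cD_x)]$.

For a channel, let $K_{x,a}$ be the Kraus operators of Alice's instrument. Then
\begin{equation}
F=\frac1{d^2}\sum_{x,a}\langle K_{x,a}^\dag|\cD_x(\Gamma^{\cN})|K_{x,a}^\dag\rangle,\qquad \sum_{x,a}\|K_{x,a}\|_2^2=d,
\end{equation}
so $F\leq g(\Gamma^{\cN})/d$. If $\Psi=|K^\dag\rangle$ and $\cD$ attain \eqref{eq:g}, then the instrument $\{KW^\dag/\sqrt d\}_W$ with decoders $W\cD(\cdot)W^\dag$ gives equality.

\section{Proofs of Propositions~\ref{prop:qubit} and \ref{prop:tight}}
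\label{app:qubit}

\subsection{A norm inequality for channels acting on a qubit}

We use two facts from \cite{HH99}. Every PPT operator $\tau\geq0$ obeys $\tau\leq\tau_{\hA}\otimes I$. If $\hB$ is a qubit, then
\begin{equation}
\mathcal{R}(Z)\coloneqq\Tr_{\hB}[Z]\otimes I_{\hB}-Z=\sigma_yT_{\hB}(Z)\sigma_y,\label{eq:red}
\end{equation}
where $T_{\hB}$ is the partial transpose.

\begin{lemma}
\label{lem:fill}
Let $\rho$ be a two-qubit operator with $0\leq\rho\leq I$ and $\rho_{\hA}\leq I$. Then there is a PPT operator $\rho'\geq\rho$ with $\rho'_{\hA}=I$.
\end{lemma}

\begin{proof}
Choose $\rho'$ of maximal trace subject to $\rho\leq\rho'\leq I$ and $\rho'_{\hA}\leq I$. Suppose that $\rho'_{\hA}\neq I$. Then $\Tr[\rho']<2$, so $\ker(I-\rho')$ has dimension at most one. Pick $u\neq0$ in the range of $I-\rho'_{\hA}$, and pick $b\neq0$ with $u\otimes b$ orthogonal to that kernel. A small positive multiple of $\pr{u\otimes b}$ can then be added to $\rho'$, which contradicts maximality. Hence $\rho'_{\hA}=I$. Now $\mathcal{R}(\rho')=I-\rho'\geq0$, so $\rho'$ is PPT by \eqref{eq:red}.
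\end{proof}

\begin{lemma}
\label{lem:norm}
If $\hB$ is a qubit, $\rho_{\hA\hB}\geq0$, and $\cD_{\hB\to B}$ is a channel, then
\begin{equation}
\|\cD(\rho)\|\leq\max\{\|\rho\|,\|\rho_{\hA}\|\}.
\end{equation}
\end{lemma}

\begin{proof}
Normalize the right-hand side to one. We proceed in three steps.

First let $\hA$ be a qubit. With $\rho'$ from Lemma~\ref{lem:fill}, the operator $\cD(\rho')$ is PPT with marginal $I_{\hA}$. Therefore $\cD(\rho)\leq\cD(\rho')\leq I$.

Next let $\hA$ be arbitrary and $B$ a qubit. A top eigenvector of $\cD(\rho)$ has Schmidt rank at most two. Compressing $\hA$ to the corresponding subspace preserves the hypotheses and the top eigenvalue, so the first step applies.

Finally let both systems be arbitrary. By convexity we may assume that $\cD$ is an extreme channel. It then has at most two Kraus operators \cite{Choi75}, so it has a complementary channel $\cD^c$ with a qubit output $E$. Purify $\rho$ by a system $R$. Complementary marginals of a vector have equal norms, and so
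\begin{equation}
\|\rho_{R\hB}\|=\|\rho_{\hA}\|,\qquad\|\rho_R\|=\|\rho_{\hA\hB}\|,\qquad\|\cD^c(\rho_{R\hB})\|=\|\cD(\rho_{\hA\hB})\|.
\end{equation}
The second step, applied to $\rho_{R\hB}$ and $\cD^c$, finishes the proof.
\end{proof}

\subsection{Evaluating the simulation errors}

Let $Y>0$ be feasible in \eqref{eq:dual}. Lemma~\ref{lem:norm} applied to $Y^{-1/2}\rho Y^{-1/2}$ gives $\cD(\rho)\leq Y\otimes I_B$ for every $\cD$. Hence $G(\rho)\leq\Tr[Y]$, and this extends to singular $Y$ by continuity.

The programs \eqref{eq:dual} and \eqref{eq:primal} are dual, and the first is strictly feasible, so their values agree. Given a feasible pair $(X,Q)$, split both operators into rank-one terms. For a term $\pr{\psi}$ of $X$, take an isometry $U$ from $\hB$ to $B$ as the decoder, with $\Psi=U\psi$. For a term $\pr{u}$ of $Q$, take the decoder with constant output $|0\rangle$, with $\Psi=u\otimes|0\rangle$. This is feasible in \eqref{eq:G} and has value $\Tr[\rho X]+\Tr[\rho_{\hA}Q]$.

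The same two decoders attain the bound of Lemma~\ref{lem:norm}. Since $\Gamma^{\cN}_{\hA}=I$, this gives \eqref{eq:chan} and completes the proof of Proposition~\ref{prop:qubit}.

\subsection{Exactness of the PPT bounds}

The two-PPT-extendible bound lies between the PPT bound and $\eW$, so it suffices to treat the PPT bound.

For states, this bound is one minus the maximum of $\Tr[K\rho]$, where $0\leq K\leq I$ and $-I\leq d\,T_{\hB}(K)\leq I$ \cite{HSW}. Let $n=2$, and let $Y>0$ be feasible in \eqref{eq:dual}. After a congruence by $Y^{1/2}$, Lemma~\ref{lem:fill} gives a PPT operator $\rho'\geq\rho$ with $\rho'_{\hA}=Y$. Therefore
\begin{equation}
\Tr[K\rho]\leq\Tr[T_{\hB}(K)T_{\hB}(\rho')]\leq\frac{\Tr[Y]}{d}.
\end{equation}

For channels, $\rho$ is replaced by $\Gamma^{\cN}$ and $I$ by $\sigma_{\hA}\otimes I$, where $\sigma$ is a state \cite{HSW}. Put $\lambda=\max\{1,\|\Gamma^{\cN}\|\}$ and $\widetilde K=\sigma\otimes I-d\,\mathcal{R}(K)\geq0$. The map $\mathcal{R}$ is a self-adjoint involution, so
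\begin{equation}
d\Tr[K\Gamma^{\cN}]=1+\Tr[\widetilde K(\Gamma^{\cN}-I)]\leq1+(\lambda-1)\Tr[\widetilde K].
\end{equation}
Also $d\Tr[K\Gamma^{\cN}]\leq\lambda d\Tr[K]$. Since $\Tr[\widetilde K]+d\Tr[K]=2$, one of these two upper bounds is at most $\lambda$. This proves Proposition~\ref{prop:tight}.

\section{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}

We construct a protocol in which some outcomes have negative weight and every decoder is close to the identity. The negative weights raise the fidelity, and the $k$-PPT-extendibility conditions fail to detect them.

\subsection{Protocols with signed weights}

Let $t_x$ be real numbers with $\sum_xt_xP(\Psi_x)=I$, and let $J_x$ be the Choi operator of a channel $\cD_x$. Suppose that
\begin{equation}
\sum_xt_x\pr{\Psi_x}\otimes J_x^{\otimes k}\label{eq:signed}
\end{equation}
is positive semi-definite after transposition of any subset, possibly empty, of the last $k$ factors. Multiply the effects in \eqref{eq:weyl} by $t_x$, and let all $k$ Bobs apply the same decoder. The resulting linear map is trace preserving, permutation covariant, and non-signaling from each Bob. For each $W$, its contribution to the Choi operator is $1/d$ times a local unitary conjugate of \eqref{eq:signed} with Alice's factor transposed. The map is therefore completely positive and satisfies all PPT conditions. Since \eqref{eq:CL} is linear in the effects,
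\begin{equation}
e_{k\operatorname{PE}}(\rho)\leq1-\frac1d\sum_xt_x\langle\Psi_x|\cD_x(\rho)|\Psi_x\rangle.\label{eq:signedbound}
\end{equation}
Below, all decoders have a qubit output, which we embed in $\mathbb{C}^d$.

\subsection{A configuration of qubit states}

Write $u\odot v\coloneqq u\otimes v+v\otimes u$, and let $e_i$ be the standard basis of $\mathbb{C}^n$.

\begin{lemma}
\label{lem:config}
There are pairwise linearly independent unit vectors $b_1,\ldots,b_n\in\mathbb{C}^2$ and real numbers $t_{ij}$, $i<j$, with the following properties. For $v_{ij}=(e_i-e_j)\otimes(b_i\odot b_j)$, the operator $\sum t_{ij}\pr{v_{ij}}$ is positive definite on the span of the $v_{ij}$, and
\begin{equation}
\sum_{i<j}t_{ij}\,|1-\langle b_i,b_j\rangle|^2<0.\label{eq:neg}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a reduction.} It suffices to satisfy \eqref{eq:neg} with a positive semi-definite operator and with parallel vectors allowed. Indeed, we may then add points of weight zero so that $b_1,b_2$ are independent, and increase all weights slightly to make the operator positive definite on the span.

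This span has dimension $2n-3$ whenever $b_1,b_2$ are independent. To see this, view a linear functional on $\bigoplus_ie_i\otimes(b_i\odot\mathbb{C}^2)$ as a family of linear forms $L_i$ on $\mathbb{C}^2$. It annihilates every $v_{ij}$ if and only if $L_i(b_j)=L_j(b_i)$ for all $i,j$. Evaluating on $b_1,b_2$ shows that this means $L_i=S(b_i,\cdot)$ for a unique symmetric bilinear form $S$.

The operator thus has $2n-3$ positive eigenvalues. A small perturbation of the $b_i$ preserves this and \eqref{eq:neg}, and it makes the vectors pairwise independent.

\emph{Step 2: passing to the sphere.} Suppose that no such configuration exists. For a finite set of unit vectors, the cone
\begin{equation}
\{(\langle v_{ij}|M|v_{ij}\rangle)_{i<j}:M\geq0\}
\end{equation}
is closed, because these numbers bound $M$ on the span of the $v_{ij}$. Its dual cone consists of the weights with $\sum t_{ij}\pr{v_{ij}}\geq0$. By separation, there is a semi-inner product with $\|v_{ij}\|=|1-\langle b_i,b_j\rangle|$.

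The Gram entries of these vectors are bounded by four. Tychonoff's theorem therefore gives one semi-inner product that works for all pairs of points of the unit sphere $S^3\subset\mathbb{C}^2$. Realize it by a linear map into a complex Hilbert space $\mathcal{K}$, and extend this map linearly to the algebraic direct sum $\bigoplus_\phi e_\phi\otimes(\phi\odot\mathbb{C}^2)$. We obtain linear maps $L_\phi:\mathbb{C}^2\to\mathcal{K}$ with
\begin{equation}
\|L_\phi\psi-L_\psi\phi\|=|1-\langle\phi,\psi\rangle|\qquad\forall\phi,\psi\in S^3.\label{eq:L}
\end{equation}
We show that \eqref{eq:L} forces $L$ to be smooth, and then that no smooth solution exists.

\emph{Step 3: continuity.} Taking $\psi$ to be each of two basis vectors shows that $L_\phi$ is uniformly bounded. Put $p(\phi)=L_\phi\phi$. Then
\begin{equation}
p(\psi)-p(\phi)=(L_\phi+L_\psi)(\psi-\phi)+(L_\psi\phi-L_\phi\psi),\label{eq:pid}
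\end{equation}
so $p$ is Lipschitz. With $\delta=\|\phi-\psi\|$, it follows that $(L_\phi-L_\psi)\phi=O(\delta)$.

Let $\xi\perp\phi$ be a unit vector, and set $\phi_s=\phi\cos s+\xi\sin s$. Applying \eqref{eq:L} to $(\phi,\phi_s)$ and to $(\psi,\phi_s)$ gives $(L_\phi-L_\psi)\phi_s=O(s^2+\delta)$. The choice $s=\sqrt\delta$ yields $\|L_\phi-L_\psi\|=O(\sqrt\delta)$. By \eqref{eq:pid},
\begin{equation}
\frac{d}{ds}p(\phi_s)\Big|_{s=0}=2L_\phi\xi.\label{eq:hor}
\end{equation}
This derivative is continuous in $\phi$ and complex linear in $\xi$.

\emph{Step 4: smoothness.} Applying \eqref{eq:L} to $e^{i\alpha}\phi$ and $e^{i\beta}\phi$ gives
\begin{equation}
\|e^{-2i\alpha}p(e^{i\alpha}\phi)-e^{-2i\beta}p(e^{i\beta}\phi)\|=|e^{i\alpha}-e^{i\beta}|.
\end{equation}
An isometry from a subset of the plane into a Hilbert space is real affine. Hence $p=p_1+p_2+p_3$, where
\begin{equation}
p_j(\phi)=\frac1{2\pi}\int_0^{2\pi}e^{-ij\alpha}p(e^{i\alpha}\phi)\,d\alpha.
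\end{equation}
Extend $p_j$ to $\mathbb{C}^2\setminus\{0\}$ by $p_j(\lambda\phi)=\lambda^jp_j(\phi)$. By homogeneity and \eqref{eq:hor}, it has continuous derivatives along the four vector fields $\phi,i\phi,\phi^\perp,i\phi^\perp$, where $\phi^\perp=(-\bar\phi_2,\bar\phi_1)$, and its differential is complex linear. So $p_j$ is holomorphic and homogeneous, and therefore a polynomial. Now $L_\phi\phi=p(\phi)$ and \eqref{eq:hor} show that $L_\phi$ is smooth in $\phi$.

The function $s\mapsto L_{\phi_s}\phi_{-s}-L_{\phi_{-s}}\phi_s$ is then smooth and odd, so it has the form $sv+O(s^3)$. By \eqref{eq:L}, its norm is $1-\cos2s=2s^2+O(s^4)$. This is a contradiction.
\end{proof}

\subsection{The resource state}

Fix the data of Lemma~\ref{lem:config}, and let $\mathbf{1}=\sum_ie_i$. We claim that for small $\varepsilon>0$ there are a linear map $R:\mathbb{C}^n\to\mathbb{C}^n\otimes\mathbb{C}^2$ and a vector $\nu\in\mathbb{R}^n$ with
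\begin{gather}
R^\dag R=I-\varepsilon\pr{\mathbf{1}},\qquad\Tr_{\hB}[RR^\dag]=I-\varepsilon\pr{\nu},\label{eq:R}\\
Re_j=e_j\otimes b_j+O(\varepsilon),\qquad\nu=\mathbf{1}+O(\varepsilon).
\end{gather}
Write $Re_j=e_j\otimes b_j+\varepsilon\sum_ie_i\otimes Z_{ij}$. Subtracting $I$ and dividing by $\varepsilon$ turns \eqref{eq:R} into polynomial equations. At $\varepsilon=0$ they read
\begin{equation}
\langle b_i,Z_{ij}\rangle+\langle Z_{ji},b_j\rangle=-1,\qquad\langle b_j,Z_{ij}\rangle+\langle Z_{ji},b_i\rangle=-\nu_i\nu_j.
\end{equation}
For $i<j$, the vector $Z_{ij}$ controls the two left-hand sides independently, because $b_i,b_j$ are independent. Hence there is a solution with $\nu=\mathbf{1}$ and $Z_{ii}=-b_i/2$. On the diagonal, $Z_{ii}$ and $\nu_i$ control the two equations independently. The derivative in $(Z,\nu)$ is thus onto the pairs of Hermitian matrices, and the implicit function theorem proves the claim.

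Set $\rho=RR^\dag$. Then $\rho\leq I$ and $\rho_{\hA}\leq I$, and $\rho\Psi=\Psi$ whenever $\Psi=Rc$ with $c\perp\mathbf{1}$.

For a traceless $2\times2$ matrix $F$ and small $s\geq0$, let $\cD_{F,s}$ be the channel with Kraus operators $\sqrt{I-sF^\dag F}$ and $\sqrt sF$. If $\rho\Psi=\Psi$, then
\begin{equation}
\|\Psi\|^2-\langle\Psi|\cD_{F,s}(\rho)|\Psi\rangle=s\,f(\Psi,F)+O(s^2),\qquad f(\Psi,F)\coloneqq\|F\Psi\|^2-\langle\Psi|F\rho F^\dag|\Psi\rangle.\label{eq:first}
\end{equation}
Put $\Delta=FF^\dag-F^\dag F$. Expanding $F$ in Pauli matrices gives
\begin{equation}
FZF^\dag-F^\dag ZF=\Tr[Z]\Delta-\tfrac12(\Delta Z+Z\Delta)
\end{equation}
for every $2\times2$ matrix $Z$. Applying this to the qubit factor of $\rho$, we find
\begin{equation}
f(\Psi,F)=\langle F\Psi|(I-\rho)|F\Psi\rangle+\langle\Psi|(I-\rho_{\hA})\otimes\Delta|\Psi\rangle.\label{eq:f}
\end{equation}

Now take $c_{ij}=e_i-e_j$ and $\Psi=Rc_{ij}$, and define
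\begin{equation}
F_{ij}v=b_i\det(b_j,v)+b_j\det(b_i,v).
\end{equation}
The matrix $F_{ij}$ is a fixed linear function of $b_i\odot b_j$. Write $\gamma=\langle b_i,b_j\rangle$ and $D=\det(b_i,b_j)$, so that $|D|^2=1-|\gamma|^2$. Then $F_{ij}b_i=-Db_i$ and $F_{ij}b_j=Db_j$, so $F_{ij}$ is traceless. Also $\|F_{ij}\|_2^2=2+2|\gamma|^2$.

We have $F_{ij}\Psi=-DR(e_i+e_j)+O(\varepsilon)$ and $(I-\rho)R=\varepsilon R\pr{\mathbf{1}}$. The first term of \eqref{eq:f} is therefore $4\varepsilon(1-|\gamma|^2)+O(\varepsilon^2)$. For the second term, use $\Delta=\|F\|_2^2I-2F^\dag F$. Up to $O(\varepsilon^2)$, that term is $\varepsilon$ times
\begin{equation}
\langle b_i-b_j|\Delta|b_i-b_j\rangle=4(1+|\gamma|^2)(1-\operatorname{Re}\gamma)-4(1-|\gamma|^2)(1+\operatorname{Re}\gamma)=8|\gamma|^2-8\operatorname{Re}\gamma.
\end{equation}
Altogether, $f(Rc_{ij},F_{ij})=4\varepsilon|1-\langle b_i,b_j\rangle|^2+O(\varepsilon^2)$.

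Let $\Pi$ be the projector onto $\mathbf{1}^\perp$. As $\varepsilon\to0$, the operator $\Tr_{\hB}[R\Pi R^\dag]$ tends to $(1-1/n)I$. By \eqref{eq:neg}, we can fix $\varepsilon$ so that
\begin{equation}
\Tr_{\hB}[R\Pi R^\dag]>0,\qquad\delta_0\coloneqq-\sum_at_af(Rc_a,F_a)>0,\label{eq:gain}
\end{equation}
where $a$ runs over the pairs $i<j$.

\subsection{Extension to $k$ receivers}

From here on, constants may depend on the data already fixed, but not on $k$ or on the small parameter $\theta>0$. Let $J_a$ be the Choi operator of $\cD_{F_a,\theta/k}$, and let $J_{\rm id}=\pr{\Gamma}$. Let $J_*$ be the Choi operator of the channel that applies each nontrivial Pauli operator with probability $1/(4k)$. We claim that there are constants $C_0,C_1$ such that, for all small $\theta$ and all $k$,
\begin{equation}
M\coloneqq\sum_at_a\pr{c_a}\otimes J_a^{\otimes k}+C_0\,\Pi\otimes J_{\rm id}^{\otimes k}+C_1\theta^2\,\Pi\otimes J_*^{\otimes k}\geq0,\label{eq:M}
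\end{equation}
and that this persists after transposing any of the last $k$ factors.

Let $N_a(z)$ be the $4\times2$ matrix with columns $|(I-z^2F_a^\dag F_a/k)^{1/2}\rangle$ and $z|F_a\rangle/\sqrt k$. It is holomorphic on a disk $|z|\leq z_0$ independent of $k$, and $J_a=N_a(\sqrt\theta)N_a(\sqrt\theta)^\dag$. For $K=\sum_{\alpha=0}^3K_\alpha\sigma_\alpha$,
\begin{equation}
\big\|J_*^{-1/2}|K\rangle\big\|^2=\frac{|K_0|^2}{1-3/(4k)}+4k\sum_{\alpha=1}^3|K_\alpha|^2.
\end{equation}
Since $F_a$ is traceless, every $y\in\mathbb{C}^2$ satisfies
\begin{equation}
\|J_*^{-1/2}N_a(z)y\|^2\leq(1+O(1/k))|y_1|^2+O(|z|^2)|y_2|^2.
\end{equation}
After decreasing $z_0$, the norm of $(J_*^{-1/2}N_a(z))^{\otimes k}$ is thus bounded on the disk, uniformly in $k$.

Write $N_a(\sqrt\theta)^{\otimes k}=S_a+E_a$, where $S_a$ is the Taylor polynomial of first order in $z$. Cauchy's estimate gives $E_aE_a^\dag\leq O(\theta^2)J_*^{\otimes k}$. Moreover,
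\begin{equation}
S_aS_a^\dag=J_{\rm id}^{\otimes k}+\frac\theta k\sum_{j=1}^kJ_{\rm id}^{\otimes(j-1)}\otimes\pr{F_a}\otimes J_{\rm id}^{\otimes(k-j)}.
\end{equation}
By Lemma~\ref{lem:config}, there is a constant $\kappa>0$ with
\begin{equation}
\sum_a(t_a-\kappa|t_a|)\pr{c_a}\otimes\pr{F_a}\geq0.\label{eq:slack}
\end{equation}
The inequalities $\pm(SE^\dag+ES^\dag)\leq\kappa SS^\dag+\kappa^{-1}EE^\dag$ give
\begin{equation}
t_aJ_a^{\otimes k}\geq(t_a-\kappa|t_a|)S_aS_a^\dag-O(\theta^2)J_*^{\otimes k}.
\end{equation}
Tensor this with $\pr{c_a}\leq2\Pi$ and sum over $a$. The terms containing $F_a$ are positive semi-definite by \eqref{eq:slack}, and the other terms are absorbed by $C_0$ and $C_1$. This proves \eqref{eq:M}.

Transposing a factor replaces $F_a$ by $\bar F_a$ in that factor and fixes $J_{\rm id}$ and $J_*$. The $c_a$ are real, so \eqref{eq:slack} also holds with $\bar F_a$. The same proof therefore covers all the transposes.

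\subsection{Final evaluation of the gap}

Conjugate the first factor of $M$ by $R$, and split $\Pi$ into rank-one projectors. The result has the form \eqref{eq:signed}, with $\rho\Psi_x=\Psi_x$ for all $x$. Relative to $\|\Psi_x\|^2$, the identity decoder loses nothing and the Pauli decoder loses at most a fraction $3/(4k)$. By \eqref{eq:first} and \eqref{eq:gain},
\begin{equation}
\sum_xt_x\langle\Psi_x|\cD_x(\rho)|\Psi_x\rangle-\sum_xt_x\|\Psi_x\|^2\geq\frac{\delta_0\theta-O(\theta^2)}{k}\geq\frac{\delta_0\theta}{2k}
\end{equation}
for a small $\theta$, which we now fix.

The operator $P_0=\sum_xt_xP(\Psi_x)$ does not depend on $k$. Taking $C_0$ large enough, it is positive definite by \eqref{eq:gain}. Define the state
\begin{equation}
\rho'=\frac{P_0^{1/2}\rho P_0^{1/2}}{\Tr[P_0\rho]}.
\end{equation}
Since $\rho\leq I$ and $\rho_{\hA}\leq I$, Proposition~\ref{prop:qubit} gives $G(\rho')\leq\Tr[P_0]/\Tr[P_0\rho]$. Apply \eqref{eq:signedbound} to $\rho'$ and the vectors $P_0^{-1/2}\Psi_x$, and use $\Tr[P_0]=\sum_xt_x\|\Psi_x\|^2$. We conclude that
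\begin{equation}
\eW(\rho')-e_{k\operatorname{PE}}(\rho')\geq\frac{\delta_0\theta}{2dk\Tr[P_0\rho]}.
\end{equation}

\section{Proof of Proposition~\ref{prop:no}}
\label{app:no}

We first exhibit a set of moments on the sphere that is not a shadow. We then recover it from the optimal protocols of two rotationally invariant resources.

\subsection{Moments of centered measures on the sphere}

Call a probability measure on $S^2$ centered if its mean is zero. Let $\mathcal{M}$ be the set of vectors formed by the integrals of the spherical harmonics of degrees $2$, $3$, and $4$ against a centered measure.

\begin{lemma}
\label{lem:moment}
The set $\mathcal{M}$ is not a shadow.
\end{lemma}

Steps 2 and 4 below follow \cite{GPT13,Sch18,Faw21}, and Step 3 is a variant of Hilbert's construction \cite{Hil88}. The centering condition forces us to use only polynomials with two prescribed zeros.

\begin{proof}
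\emph{Step 1: a cone of polynomials.} Suppose that $\mathcal{M}$ is a shadow. Let $\mathcal{P}$ be the cone of polynomial functions of degree at most four on $S^2$ that are nonnegative and vanish at both poles.

Such a function $h$ lies in $\mathcal{P}$ if and only if it vanishes with its gradient at both poles and has a nonnegative integral against every centered measure. For the nontrivial direction, put mass $\delta$ at an arbitrary point $\omega$. The measure can be centered by placing the remaining mass at two points within $O(\delta)$ of the poles. Then $0\leq\delta h(\omega)+O(\delta^2)$, so $h(\omega)\geq0$. Hence $\mathcal{P}$ is obtained from $\mathcal{M}$ by duality and linear conditions, and it is a shadow.

\emph{Step 2: sums of squares.} Write $\mathcal{P}=\{h_y:M(y)\geq0\}$, with $h_y$ and the real symmetric matrix $M(y)$ affine in $y$. After restricting to the affine hull and removing the common kernel, we may assume that $M(y)>0$ for some $y$. For each $\omega\in S^2$, SDP duality gives $Z(\omega)\geq0$ and $c(\omega)\geq0$ with
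\begin{equation}
h_y(\omega)=\Tr[Z(\omega)M(y)]+c(\omega)=\|Z(\omega)^{1/2}M(y)^{1/2}\|_2^2+c(\omega)
\end{equation}
for all feasible $y$. We may choose $Z$ and $c$ semialgebraic, and semialgebraic functions are analytic on a dense open set \cite{BCR98}. Thus every $h\in\mathcal{P}$ is a sum of squares from one finite-dimensional space of functions, all analytic near some point other than the poles.

Choose a M\"obius coordinate $z$ in which this point is $0$ and the poles are $\pm1$. Up to a fixed positive analytic factor, the polynomial functions of degree at most four on $S^2$ are the real polynomials of degree at most four in each of $z$ and $\bar z$. We obtain a finite-dimensional space $\mathcal{U}$ of real analytic functions near $0$ with the following property. Every such polynomial that is nonnegative on $\mathbb{C}$ and vanishes at $\pm1$ is, near $0$, a sum of squares from $\mathcal{U}$.

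\emph{Step 3: a family of polynomials.} For $\zeta=x+iy$, define
\begin{align}
q_\varepsilon(\zeta)&=iy(\zeta^2+2\zeta-5)-2\zeta(\zeta-3)(1-\varepsilon^2|\zeta|^2),\\
r(\zeta)&=x(|\zeta|^2-5)+\tfrac1{100}(1+|\zeta|^2)^2,\\
H_\varepsilon(\zeta)&=C|q_\varepsilon(\zeta)|^2+|1-\varepsilon^2\zeta^2|^2\,r(\zeta).
\end{align}
The polynomial $H_\varepsilon$ has degree at most four in each of $\zeta$ and $\bar\zeta$, and for $\varepsilon>0$ it vanishes at $\pm1/\varepsilon$. Since
\begin{equation}
q_0=-2x(y^2+x-3)+iy\big((x-1)^2-y^2\big),
\end{equation}
the zeros of $q_0$ are $3$, $0$, $\pm i$, $2\pm i$, and $-1\pm2i$. We have $r(3)=13$, and $r=(1+|\zeta|^2)^2/100$ at the other seven zeros.

The functions $|q_\varepsilon|^2/(1+|\zeta|^2)^4$ and $r/(1+|\zeta|^2)^2$ extend continuously to the Riemann sphere. The first converges uniformly as $\varepsilon\to0$, and its limit vanishes only at the eight zeros and at $\infty$. The second is positive on a neighborhood of these nine points. We can therefore fix $C$ so that $H_\varepsilon\geq0$ for all small $\varepsilon$.

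However, $H_0$ is not a sum of squares of real polynomials. Suppose that $H_0=\|u\|^2$ for a polynomial vector $u(x,y)$. The leading form of $H_0$ is $Cy^2|\zeta|^4$, so $u$ has degree three and no $x^3$ term. Checking the other nine monomials shows that
\begin{equation}
u(3)=4u(0)-3[u(i)+u(-i)]+[u(2+i)+u(2-i)]+\tfrac12[u(-1+2i)+u(-1-2i)].
\end{equation}
At all these points $\|u\|=\sqrt r$. The triangle inequality gives $\sqrt{13}\leq0.4+1.2+1.2+0.6=3.4$, which is false.

\emph{Step 4: rescaling.} Choose a basis $u_j$ of $\mathcal{U}$ adapted to the order of vanishing at $0$. The lowest homogeneous Taylor terms $p_j$, of degrees $d_j$, are then linearly independent. The vector $v_\varepsilon(\zeta)=(\varepsilon^{-d_j}u_j(\varepsilon\zeta))_j$ converges to $p=(p_j)_j$ uniformly on the unit disk.

Step 2 applied to $H_\varepsilon(z/\varepsilon)$ gives $H_\varepsilon=v_\varepsilon^TQ_\varepsilon v_\varepsilon$ on this disk, with $Q_\varepsilon\geq0$. Integrate over the disk. Since $\int v_\varepsilon v_\varepsilon^T$ tends to a positive definite matrix, the $Q_\varepsilon$ are bounded. A limit point $Q\geq0$ satisfies $H_0=p^TQp$, which contradicts Step 3.
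\end{proof}

\subsection{Reduction to optimal protocols}
\label{app:reduce}

It suffices to treat $(n,m)=(3,3)$ and $(2,5)$. A state embeds isometrically into larger dimensions. A channel embeds by following it with an isometry and preceding it with a channel that inverts an isometric embedding. These embeddings are linear and preserve the error.

Let $\mathcal{H}$ be the space of Hermitian operators $H_{\hA\hB}$ with $\Tr_{\hB}[H]=0$, and let $\pi$ be the orthogonal projection onto it. Fix $\rho_0>0$ with $\Tr_{\hB}[\rho_0]\propto I$, so that $\rho_0$ is proportional both to a state and to a Choi operator. Call $(\Psi,\cD)$ an optimal pair if $\|\Psi\|=1$ and it attains $g(\rho_0)$.

Both $g$ and $G$ are support functions of compact convex sets of operators $X$. For $g$, the maximizers at $\rho_0$ are the mixtures of the operators $X(\Psi,\cD)$ of optimal pairs. For $G$, they are $n$ times those mixtures in which $P(\Psi)$ averages to $I/n$, provided that such mixtures exist. They will exist in both examples.

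The image under $\pi$ of the set of maximizers is the subdifferential at $0$ of $H\mapsto g(\rho_0+H)$, or of $H\mapsto G(\rho_0+H)$, on $\mathcal{H}$. A subdifferential is an affine section of the dual cone of the translated epigraph. Consequently, \emph{if the error has a semi-definite representation, then this image is a shadow.}

Suppose now that $SU(2)$ acts on $\hA$ and $\hB$. Let $X$ be invariant under rotations about the $z$ axis, with orbit $X(\omega)$, $\omega\in S^2$. Suppose that for $\ell=1,\ldots,4$ there is an operator $T_\ell\in\mathcal{H}$ that generates a spin-$\ell$ multiplet and satisfies
\begin{equation}
\Tr[T_\ell X]\neq0.\label{eq:nonzero}
\end{equation}
By Schur's lemma, the functions $\omega\mapsto\Tr[TX(\omega)]$, with $T$ in this multiplet, are all the spherical harmonics of degree $\ell$. Consider the set of operators $\pi\big(\int X(\omega)\,d\mu\big)$, where $\mu$ ranges over all probability measures or over all centered ones. Setting its spin-one coordinates to zero and projecting onto the other three multiplets gives a linear copy of $\mathcal{M}$. By Lemma~\ref{lem:moment}, this set is not a shadow.

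When $\hA\hB$ contains a spin-two subspace with weight basis $|2,\mathsf{m}\rangle$, $\mathsf{m}=-2,\ldots,2$, we use the following diagonal operators on it:
\begin{equation}
S_2=\operatorname{diag}(2,-1,-2,-1,2),\quad S_3=\operatorname{diag}(-1,2,0,-2,1),\quad S_4=\operatorname{diag}(1,-4,6,-4,1).
\end{equation}
The operator $S_\ell$ generates a spin-$\ell$ multiplet. It lies in $\mathcal{H}$ whenever the operators on $\hA$ contain no spin $\ell$.

\subsection{Two qutrits}

Take $\rho_0=I-\frac23V$. For an orthonormal basis $e=(e_1,e_2,e_3)$ of $\mathbb{C}^3$, define
\begin{equation}
X_e=\tfrac15\pr{2e_1\otimes e_2-e_2\otimes e_1}+\tfrac45\pr{e_1\otimes e_3}.
\end{equation}

\begin{lemma}
\label{lem:werner}
For every $d\geq2$, we have $g(\rho_0)=7/3$. The operators of the optimal pairs are exactly the $X_e$ and the $\pr{u}\otimes I$ with $\|u\|=1$.
\end{lemma}

\begin{proof}
Write $\Psi=\sum_i\sqrt{p_i}\,e_i\otimes|i\rangle$ with $p_1\geq p_2\geq p_3$, and put $E_{ij}=\cD^\dag(|i\rangle\!\langle j|)$. If $d=2$, set $p_3$ and all $E_{ij}$ with an index $3$ to zero. The numbers $\mu_{ij}=\langle e_j|E_{ii}|e_j\rangle$ are nonnegative, and $\sum_i\mu_{ij}\leq1$. Complete positivity gives $|\langle e_j|E_{ij}|e_i\rangle|^2\leq\mu_{ij}\mu_{ji}$. Therefore
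\begin{equation}
\Tr[\rho_0X]\leq\frac13\sum_jp_j\mu_{jj}+\sum_{i<j}\Big(p_i\mu_{ij}+p_j\mu_{ji}+\frac43\sqrt{p_ip_j\mu_{ij}\mu_{ji}}\Big)\leq\sum_{i,j}z_j\mu_{ij}\leq\sum_jz_j\label{eq:z}
\end{equation}
for any numbers $z_j$ that satisfy, for all $i\neq j$,
\begin{equation}
z_j\geq p_j/3,\qquad z_j\geq p_i,\qquad(z_j-p_i)(z_i-p_j)\geq\tfrac49p_ip_j.
\end{equation}

If $p_2\leq p_1/9$, take $z=(p_1/3,\ p_1+2p_2,\ p_1+2p_3)$. Then
\begin{equation}
\frac73-\sum_jz_j=\frac{p_2+p_3}{3}.
\end{equation}
Otherwise put $s=\sqrt{p_1/p_2}\in[1,3)$, and take $z=(p_2+\frac23sp_2,\ p_1+\frac23sp_2,\ p_1+\frac23sp_3)$. Then
\begin{equation}
\frac73-\sum_jz_j=\frac{p_2(s-2)^2+(7-2s)p_3}{3}.
\end{equation}
So the value is at most $7/3$, and equality requires $p=(1,0,0)$ or $p=(4/5,1/5,0)$.

In the first case, equality forces $E_{11}=I$, and $X=\pr{e_1}\otimes I$. In the second case, $z=(7,16,12)/15$. Equality in \eqref{eq:z} forces $\mu_{12}=\mu_{21}=\mu_{13}=1$, all other $\mu_{ij}=0$, and $\langle e_2|E_{12}|e_1\rangle=-1$. Since $E_{11}\leq I$, we also have $\langle e_2|E_{11}|e_3\rangle=0$. Positivity of the block matrix $[E_{ij}]$ now gives $X=X_e$.

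A constant decoder attains the first case. The decoder of \cite{CL23}, with Kraus operators $|1\rangle\!\langle e_2|-|2\rangle\!\langle e_1|$ and $|1\rangle\!\langle e_3|$, attains the second.
\end{proof}

The projection $\pi$ annihilates $\pr{u}\otimes I$. The operator $V-I/3$ lies in $\mathcal{H}$, and $\Tr[(V-I/3)X_e]=-7/5$ for every $e$. Intersect the image of the set of maximizers with the hyperplane on which this functional equals $-7/5$. The result is $\operatorname{conv}\{\pi(X_e)\}$. This holds for $G$ as well as for $g$, because any mixture of the $X_e$ has average $P(\Psi)\leq I$ and can be completed by optimal pairs with constant decoders.

Next, $\pr{\Gamma}-I/3$ lies in $\mathcal{H}$, the trace of $X_e$ is constant, and
\begin{equation}
5\langle\Gamma|X_e|\Gamma\rangle=|e_1^Te_2|^2+4|e_1^Te_3|^2\leq4.
\end{equation}
Equality holds if and only if $e_3\propto\bar e_1$. This means that $e_1,e_2,e_3$ are the eigenvectors of $\omega\cdot J$ with eigenvalues $1,0,-1$ for some $\omega\in S^2$, where $J$ generates the real rotations of $\mathbb{C}^3$. A second affine section thus leaves the convex hull of one orbit $\pi(X(\omega))$.

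For $\omega$ along the $z$ axis, $\Tr_{\hA}[X]=\operatorname{diag}(1,4,4)/5$ in the basis $e$. The diagonal of $X$ on the spin-two subspace is $(0,0,2/15,1/10,0)$. Take
\begin{equation}
T_1=I\otimes J_z,\qquad T_2=I\otimes(J_z^2-\tfrac23I),\qquad T_3=S_3,\qquad T_4=S_4.
\end{equation}
The values $\Tr[T_\ell X]$ are $-3/5$, $-1/5$, $-1/5$, and $2/5$. So \eqref{eq:nonzero} holds, and Appendix~\ref{app:reduce} gives the claim for $(3,3)$.

\subsection{A qubit and a five-level system}

Let $\hB$ be the direct sum of a spin-$3/2$ space and a one-dimensional space. For a small $w>0$ chosen below, take
\begin{equation}
\rho_0=(2I-\sigma\cdot J)\oplus wI_{\hA}.
\end{equation}
The first block equals $\frac92\Pi_1+\frac12\Pi_2$, where $\Pi_j$ projects onto total spin $j$.

\emph{The optimal decoder for a given $\Psi$.} After a rotation, a unit vector has the form $\Psi=a|{\uparrow}\rangle|1\rangle+b|{\downarrow}\rangle|2\rangle$ with $a\geq b\geq0$. Put $r=a^2-b^2$, and define $E_{ij}$ as before. Let $|l\rangle$, $l=0,\ldots,3$, have $J_z=l-3/2$, and set $u_l=\langle l|E_{11}|l\rangle$. Then $\langle l|E_{22}|l\rangle\leq1-u_l$. By the Cauchy--Schwarz inequality, the first block contributes at most
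\begin{equation}
\Theta_r(u)=\sum_{l=0}^3\Big[a^2\big(\tfrac72-l\big)u_l+b^2\big(\tfrac12+l\big)(1-u_l)\Big]+2ab\sum_{l=0}^2c_l\sqrt{u_l(1-u_{l+1})},
\end{equation}
where $c=(\sqrt3,2,\sqrt3)$. Identify $1,2$ with ${\uparrow},{\downarrow}$. The bound is attained by the block matrix
\begin{equation}
[E_{ij}]=\sum_{l=-1}^3\pr{\chi_l},\qquad\chi_l=\sqrt{u_l}\,|{\uparrow},l\rangle-\sqrt{1-u_{l+1}}\,|{\downarrow},l+1\rangle,\label{eq:chi}
\end{equation}
where terms with an index out of range are dropped. The second block contributes at most $wa^2$, and this can be attained at the same time. With $\varphi(r)=\max_{u\in[0,1]^4}\Theta_r(u)$,
\begin{equation}
g(\rho_0)=\max_{0\leq r\leq1}\Big[\varphi(r)+\frac{w(1+r)}2\Big].\label{eq:radial}
\end{equation}

\emph{The optimal value of $r$.} The operator $\frac9{10}(\frac52I-\sigma\cdot J)=\frac92\Pi_1+\frac9{10}\Pi_2$ is PPT and has marginal $9I_{\hA}$. Hence $\varphi\leq9$, and equality requires the operator $X$ built from \eqref{eq:chi} to satisfy $\Pi_2X=0$. This condition reads
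\begin{equation}
b^2(1-u_0)=a^2u_3=0,\quad a^2u_0=3b^2(1-u_1),\quad a^2u_1=b^2(1-u_2),\quad3a^2u_2=b^2(1-u_3).
\end{equation}
If $b=0$, it gives $\Theta_r(u)=0$. If $b>0$, elimination gives $(a^2/b^2-1)^3=0$. Therefore $\varphi(r)<9$ for $r>0$. On the other hand, $u=(1,2/3,1/3,0)$ gives
\begin{equation}
\varphi(r)\geq\tfrac{17}3+\tfrac{10}3\sqrt{1-r^2}=9-O(r^2).
\end{equation}
The maximizers in \eqref{eq:radial} are thus positive, and they tend to zero as $w\to0$. The right-hand side of \eqref{eq:radial} is convex in $w$, so the maximizer is unique for all but countably many $w$.

For $0\leq r<3/4$, monotonicity shows that a maximizer of $\Theta_r$ has $u_0=1$ and $u_3=0$. Fix these two values, and consider the remaining function of $(u_1,u_2)\in[0,1]^2$ for every $r\in(-1,1)$. It is concave, with a negative definite Hessian in the interior. At every boundary point except $(0,1)$, its derivative toward the center is $+\infty$. At $(0,1)$, its derivative in the direction $(1,-1)$ is $1+2ab(2-\sqrt3)>0$. It therefore has a unique maximizer, which is interior. This maximizer is real analytic in $r\in(-1,1)$, and it tends to $(1,1)$ as $r\to1$.

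\emph{Uniqueness of the first block of $X$.} Let $0<r<3/4$. Optimality forces $E_{11}+E_{22}=I$ on the spin-$3/2$ space, and it forces equality in each use of the Cauchy--Schwarz inequality. On this space we then have $[E_{ij}]=\sum_{l,l'=0}^2C_{ll'}|\chi_l\rangle\!\langle\chi_{l'}|$ with $C_{ll}=1$. The entries $(0,1)$, $(0,2)$, and $(1,2)$ of $E_{11}+E_{22}=I$ give in turn $C_{01}=C_{02}=C_{12}=0$. So the first block of $X$ is the one determined by \eqref{eq:chi}.

\emph{The four multiplets.} Take $T_1=I\otimes J_z$ and $T_\ell=S_\ell$ for $\ell=2,3,4$. They lie in $\mathcal{H}$ and are supported on the first block. Along the analytic branch above, each $\Tr[T_\ell X]$ is analytic in $r\in(-1,1)$. As $r\to1$, the first block of $X$ tends to $\sum_{l=0}^2\pr{{\uparrow},l}$, whose diagonal on the spin-two subspace is $(0,1/4,1/2,3/4,0)$. The four values tend to $-3/2$, $-2$, $-1$, and $-1$. None of them vanishes identically, so \eqref{eq:nonzero} holds for all small $r>0$.

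Choose $w$ so that the maximizer $r$ in \eqref{eq:radial} is unique and lies in this range. The optimal pairs then have $P(\Psi)=(I+r\,\omega\cdot\sigma)/2$ with $\omega\in S^2$ arbitrary, and their first blocks form one orbit $X(\omega)$. The maximizers for $g$ correspond to all probability measures on $S^2$, and those for $G$ correspond to the centered ones. Appendix~\ref{app:reduce} now gives the claim for $(2,5)$, which completes the proof of Proposition~\ref{prop:no}.

\end{document}
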